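# Two interpolated time-of-flight bins in 3D PET with unknown attenuation: uniqueness for smooth activities and its ellipsoidal exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the attenuation factors are unknown, the likelihood maximized by the MLACF algorithm sees only the fraction of events in each time-of-flight (TOF) bin. A single bin therefore carries no information, and we ask whether two bins suffice. We consider two bins filled by linear interpolation. For any unbiased and bounded timing error, they record the centroid of the activity along each line of response (LOR). The data are noise free, have no background, and are sampled continuously over a band of directions containing the transaxial ones. The activities are smooth and compactly supported, and the LORs with activity form a connected set.

We prove that in 3D these data determine the activity up to a constant factor, unless it contains a layer of nested ellipsoids whose tangent LORs all have their centroid at the point of contact. For a convex active region this criterion is exact. If the attenuation factors must derive from a smooth attenuation image, only layers of spheres can cause an ambiguity. Generic activities have no such layer. Nor does a body accompanied by a source that is separated from it by a plane and covers the same axial range. The corresponding statement in 2D is false.

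## 1. Introduction

Quantitative positron emission tomography (PET) requires a correction for photon attenuation, which is usually computed from a CT or MR image. Time-of-flight measurement makes it possible to obtain this correction from the emission data themselves. For a continuous model with a known Gaussian TOF profile, Defrise, Rezaei and Nuyts [1] showed that the data fix the activity up to a constant factor. Two maximum likelihood methods exploit this result.

- MLAA [2] estimates the activity together with an attenuation image.
- MLACF [3] estimates the activity together with one free attenuation factor per LOR.

In [3] the attenuation factors are eliminated in closed form. What remains is the reduced log-likelihood

$$\mathcal L(y,\lambda)=\sum_{i=1}^N\sum_{t=1}^T y_{i,t}\log\frac{p_{i,t}}{p_i},\tag{1}$$

where $y_{i,t}$ is the count for LOR $i$ and time bin $t$, $p_{i,t}$ is the unattenuated projection of the activity $\lambda$, and $p_i=\sum_tp_{i,t}$. Proposition 2 of [3] and its proof show that, for consistent data, the local maxima of (1) are exactly the images satisfying $p_{i,t}/p_i=y_{i,t}/\sum_s y_{i,s}$. It is also observed in [3] that the iteration does nothing when $T=1$.

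This paper examines the first case in which the iteration can do something, $T=2$. Each LOR then supplies a single ratio. The theorem of [1] does not apply, because it differentiates the data with respect to a continuous TOF variable. The discrete uniqueness theorem of Hu and Chen [4] does not apply either, because its rank condition requires at least as many time bins as voxels. To our knowledge the two-bin question has not been studied.

We answer it for smooth activities in 3D and for bins filled by linear interpolation. Two such bins determine the activity up to scale, and the only obstruction is a layer of ellipsoids. The timing resolution need not be known. The answer also separates the two likelihood methods: a non-spherical phantom with ellipsoidal level surfaces is ambiguous with the parameters of MLACF, but not with those of MLAA.

We start from consistency equations for the TOF moments. They are related to John's equation [5], and equations of this kind have been used for time calibration in [6]. Ellipsoids are known to arise from the range conditions of the Radon transform in other problems. Boman [7] proved that a convex surface whose tangent planes carry the Radon transform of a compactly supported distribution is an ellipsoid. Hägg [8] obtained an ellipse criterion for the planar interior problem. Our ambiguous activities are built from analogues of Boman's distributions. The proof that there is no other obstruction does not use these theorems, and assumes no convexity.

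Section 2 presents the model and the uniqueness results, and section 3 treats particular cases. The main proof is in the appendix.

## 2. Uniqueness with two time bins

### 2.1. The data model

Let $\Theta$ be a connected open subset of the unit sphere containing all transaxial directions. An example is the acceptance band of a cylindrical scanner, however narrow. An LOR is an oriented line with direction in $\Theta$. We call the axial coordinate of a point its *height*.

An *activity* is a non-zero function $\lambda\ge0$ in $C_c^\infty(\mathbb R^3)$. Its active region is $\Omega=\{\lambda>0\}$, and an LOR is *active* if it meets $\Omega$. We assume throughout that the set $\mathcal O$ of active LORs is connected. This holds whenever the heights of the points of $\Omega$ form an interval, because the LORs through a point form a connected set and two points at the same height lie on an LOR.

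An event emitted at position $l$ along an LOR, with $|l|<R$, is assigned a measured position $t\in[-R,R]$ whose mean is $l$. The law of the error is otherwise arbitrary and may vary with the LOR. We put the event in bin $+$ with probability $(1+t/R)/2$, and otherwise in bin $-$. The two counts are independent Poisson variables with expectations

$$\langle y_\pm(L)\rangle=\frac{a(L)}2\int_L\Big(1\pm\frac lR\Big)\lambda\,dl,\tag{2}$$

where $a(L)>0$ is the attenuation factor. This is the model of [3] with $T=2$. The ratio of the two expectations gives the *centroid* of $\lambda$ on $L$. For an unbounded error, such as a Gaussian one, the same information is obtained by storing the number of events and the sum of their positions $t$.

Two activities are called *equivalent* if they have the same active LORs and the same centroid on each. This means exactly that they produce the same data (2) for suitable attenuation factors. We say that $\lambda$ is *determined* if every equivalent activity is proportional to it.

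### 2.2. Consistency equations for the centroid

Take affine coordinates $r=(x,z)\in\mathbb R^2\times\mathbb R$ and label the line $\{(x+uz,z):z\in\mathbb R\}$ by $(x,u)$. We write $\nabla=(\partial_1,\partial_2)$ for the gradient in $x$ and $\nabla_u$ for the gradient in $u$. The moments of $f\in C_c^\infty(\mathbb R^3)$ satisfy

$$f_k(x,u)=\int z^kf(x+uz,z)\,dz,\qquad \nabla_uf_k=\nabla f_{k+1}.\tag{3}$$

The moments of $\lambda$ are denoted $p_k$, with $p=p_0$. On $\mathcal O$ define

$$m=\frac{p_1}{p},\qquad V_k=\int(z-m)^k\lambda(x+uz,z)\,dz,\qquad X=\nabla_u-m\nabla,\qquad\kappa=Xm.$$

The centroid is $(x+um,m)$. The two vector fields $X_1,X_2$ rotate an LOR about its centroid. Since $X_i(x+um,m)=\kappa_i\,(u,1)$, the vector $\kappa$ measures how the centroid moves during this rotation.

**Lemma 1.** *On $\mathcal O$,*

$$Xp=p\nabla m,\qquad \nabla V_2=p\kappa,\qquad XV_2=\nabla V_3+3V_2\nabla m.\tag{4}$$

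*If $f\in C_c^\infty(\mathbb R^3)$, of any sign, satisfies $f_1=mf_0$ on an open subset of $\mathcal O$, then on that subset the ratio $\rho=f_0/p$ satisfies*

$$X\rho=0,\qquad \kappa_1\partial_2\rho-\kappa_2\partial_1\rho=0.\tag{5}$$

*Proof.* Let $W_k=\int(z-m)^kf(x+uz,z)\,dz$. Differentiation under the integral gives

$$XW_k=\nabla W_{k+1}+(k+1)W_k\nabla m-kW_{k-1}\kappa .$$

Where $W_1=0$, the cases $k=0,1,2$ read

$$Xf_0=f_0\nabla m,\qquad \nabla W_2=f_0\kappa,\qquad XW_2=\nabla W_3+3W_2\nabla m.$$

Taking $f=\lambda$ gives (4). For general $f$, the first relation gives $X\rho=0$. The second gives $\nabla W_2=\rho\nabla V_2$, and its curl is the second equation in (5). ∎

The ratio $\rho$ does not depend on the coordinates. If $f$ also had the same variance as $\lambda$ on each LOR, then $W_2=\rho V_2$ would give $\nabla\rho=0$ at once. This is essentially the mechanism of [1]. With two bins the variance is not available.

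### 2.3. Balanced layers

An ellipsoid is *balanced* if every LOR tangent to it is active and has its centroid at the point of contact. A *balanced layer* is a smooth family of balanced ellipsoids

$$E_c=\{\Phi_c=0\},\qquad \Phi_c(r)=1-(r-r_c)^tS_c^{-1}(r-r_c),$$

indexed by an open interval $I$, with $\partial_c\Phi_c>0$ on $E_c$. Thus the ellipsoids expand with non-zero normal speed. They need not be concentric or homothetic. The definition involves only the data.

**Lemma 2.** *Let $(E_c)_{c\in I}$ be a balanced layer and let $G\in C_c^\infty(I)$. There is a function $b\in C_c^\infty(\mathbb R^3)$, linear in $G$ and supported inside one of the $E_c$, such that*

$$b_0=G(c)\,p,\qquad b_1=G(c)\,p_1$$

*on the LORs tangent to $E_c$, and $b_0=b_1=0$ on all other LORs.*

*Proof.* The distributions $\chi_+^\alpha(s)=s_+^\alpha/\Gamma(\alpha+1)$ extend to an entire function of $\alpha$, with $\chi_+^{-1}=\delta$ [9, section 3.2]. For $\psi\in C_c^\infty(I)$ set

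$$b^\alpha(r)=\int\psi(c)\,\chi_+^\alpha(\Phi_c(r))\,dc .$$

The zeros of $c\mapsto\Phi_c(r)$ are simple. Using $\Phi_c(r)$ as the integration variable near a zero shows that $b^\alpha$ is smooth in $r$ and entire in $\alpha$. Its support lies inside one ellipsoid, independently of $\alpha$.

Along an LOR write $\Phi_c=e_c-k_c(z-z_c)^2$ with $k_c>0$. For $\operatorname{Re}\alpha>0$, a beta integral gives

$$(b^\alpha)_j=\sqrt\pi\int\psi(c)\,k_c^{-1/2}z_c^{\,j}\,\chi_+^{\alpha+1/2}(e_c)\,dc,\qquad j=0,1.$$

The number $e_c$ vanishes exactly when the LOR is tangent to $E_c$, and then $z_c=m$ and $\partial_ce_c>0$. Both sides are therefore entire in $\alpha$. For $b=b^{-3/2}$ we obtain, on the LORs tangent to $E_c$,

$$b_0=\psi(c)\,w,\qquad b_1=mb_0,\qquad w=\frac{\sqrt{\pi/k_c}}{\partial_ce_c}>0,$$

and zero on all other LORs.

It remains to show that $w/p$ depends only on $c$. Taking $\psi=1$ on a subinterval, Lemma 1 shows that $w/p$ satisfies (5). The LORs tangent to $E_c$ form a connected three-dimensional manifold $\Sigma_c$. Given one of them, choose coordinates in which it has $u=0$ and $E_c$ is the unit sphere. On $\Sigma_c$ we then have

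$$|x|^2-\frac{(x\cdot u)^2}{1+|u|^2}=1,\qquad m=-\frac{x\cdot u}{1+|u|^2}.$$

At $u=0$ the fields $X_i=\partial/\partial u_i$ are tangent to $\Sigma_c$, and $\kappa=-x$. Hence (5) says that all three tangential derivatives of $w/p$ vanish. So $w/p$ is a smooth positive function of $c$, and we take $\psi=Gp/w$. ∎

### 2.4. The uniqueness criterion

The main result is part (a) of the next proposition, which is proved in the appendix.

**Proposition 3.**

*(a) If $\lambda'$ is equivalent to $\lambda$ and not proportional to it, then $\lambda$ has a balanced layer. The layer can be chosen so that, on the LORs tangent to each $E_c$, the ratio $\rho=p'/p$ is constant and $\nabla\rho\ne0$.*

*(b) If $\lambda$ has a balanced layer whose solid ellipsoids lie in $\Omega$, then infinitely many linearly independent activities are equivalent to $\lambda$.*

*(c) If $\Omega$ is convex, $\lambda$ is determined if and only if it has no balanced layer.*

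*Proof of (b) and (c).* Take $b$ from Lemma 2. After multiplying $G$ by a small constant, $|b|<\lambda$ on the support of $b$. Then $\lambda+b$ is an activity equivalent to $\lambda$, with $\rho=1+G(c)$ on the layer. Since $G$ is otherwise arbitrary, (b) follows.

Every point of a balanced ellipsoid is the centroid of a transaxial LOR. If $\Omega$ is convex, it therefore contains the solid ellipsoid, and (c) follows from (a) and (b). ∎

Two examples illustrate the criterion.

- Let $\lambda(r)=F(r^tAr)$, with $A$ positive definite, $F>0$ on $[0,1)$ and $F=0$ beyond. On any line, $\lambda$ is symmetric about the point that minimizes $r^tAr$. The ellipsoids $r^tAr=c$ with $0<c<1$ are thus balanced, and all such profiles $F$ give equivalent activities.
- A change of $\lambda$ inside one of these ellipsoids leaves the larger ones balanced. Internal structure does not remove an ambiguity created by an outer layer.

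### 2.5. Attenuation factors derived from an image

MLAA imposes $a(L)=\exp(-\int_L\mu\,dl)$ for some attenuation image $\mu$. We take $\mu\ge0$ in $C_c^\infty(\mathbb R^3)$. This constraint removes all exceptions but the spherical ones.

**Proposition 4.** *If $(\lambda,\mu)$ and $(\lambda',\mu')$ produce the same data (2) and $\lambda'$ is not proportional to $\lambda$, then $\lambda$ has a balanced layer of spheres. Conversely, such a pair $(\lambda',\mu')$ exists if $\lambda$ has a balanced layer of spheres and both $\lambda$ and $\mu$ are positive on the corresponding closed balls.*

*Proof.* Let $\nu=\mu'-\mu$, so that $\log\rho=\int_L\nu\,dl$ on $\mathcal O$. Take the layer given by Proposition 3(a), and orthonormal coordinates with the $z$ axis along some $\theta\in\Theta$. Then $\nu_0=(1+|u|^2)^{-1/2}\log\rho$. At $u=0$, equations (3) and (5) give

$$\nabla\nu_1=\nabla_u\log\rho=m\nabla\log\rho .$$

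Taking the curl shows that $\nabla m$ is parallel to $\nabla\rho$, so $m$ is constant along the outline of $E_c$. The curve of contact thus lies in a plane orthogonal to $\theta$. But the plane of that curve has normal $S_c^{-1}\theta$. Every $\theta$ in the open set $\Theta$ is therefore an eigenvector of $S_c$, and $E_c$ is a sphere.

For the converse, let $R_c$ be the radii. Take $\lambda'=\lambda+b$ as above, put $g=\log(1+G)$, and define

$$\nu(r)=-\frac1\pi\int \frac{dg}{dc}\,\big(R_c^2-|r-r_c|^2\big)_+^{-1/2}\,dc .$$

This function is smooth by the argument of Lemma 2. The kernel has integral $\pi$ along every line meeting the open ball, and zero along the other lines (see [10]). Hence $\int_L\nu\,dl=g(c)$ if $L$ is tangent to $E_c$, and the integral vanishes on all other LORs. For small $G$ the image $\mu'=\mu+\nu$ is non-negative, and $a'p'=ap$. ∎

Consider again $\lambda=F(r^tAr)$. Along a balanced surface the derivative of $r^tAr$ vanishes in every tangent LOR direction. At each point these directions span the tangent plane, so the surface is a level set of $r^tAr$. If $A$ is not scalar there is no balanced sphere. The activity is then fixed up to scale under the constraint of MLAA, although it is ambiguous with the free factors of MLACF.

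## 3. Particular cases

### 3.1. An external source

The simulations in [3] include a vial outside the body, which serves to fix the scale. A sufficiently long source of this kind also excludes balanced layers. Its activity need not be known.

**Proposition 5.** *Let $\Pi$ be a plane disjoint from the support of $\lambda$. Suppose that every point of the convex hull of $\Omega$ not on $\Pi$ lies on an LOR that meets $\Omega$ on the other side of $\Pi$. Then $\lambda$ has no balanced layer, and is therefore determined.*

The hypothesis holds if the parts of $\Omega$ on the two sides occupy the same interval of heights. It also holds if both parts are non-empty and all directions are measured.

*Proof.* Suppose that there is a balanced layer. No $E_c$ meets $\Pi$, since $\Pi$ would then contain an inactive transaxial LOR tangent to $E_c$. Write $\lambda=\lambda^{(1)}+\lambda^{(2)}$ for the two parts, with the layer on the side of $\lambda^{(1)}$.

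Apply Lemma 2 with $G=1$ on an open subinterval $I'$, and put $d=\lambda-b$. Then $d_0=0$ on the open set of LORs tangent to some $E_c$ with $c\in I'$. Those with direction $\theta$ form an open annulus $A_\theta$.

We claim that if the projection $p^{(2)}$ of $\lambda^{(2)}$ vanishes on a disk in $A_\theta$, then it vanishes on all of $A_\theta$. If $\theta$ is parallel to $\Pi$, it vanishes on $A_\theta$ in any case. Otherwise choose affine coordinates in which $\theta$ corresponds to $u=0$, the function $\lambda^{(1)}-b$ is supported in $|z|\le1$, and $\lambda^{(2)}$ is supported in $z\ge1+\eta$ for some $\eta>0$.

By (3), $\partial_x^\beta d_k=\partial_u^\beta d_0=0$ on $A_\theta$ for $|\beta|=k$. So $d_k(\cdot,0)$ agrees on $A_\theta$ with a polynomial of degree less than $k$. With a constant $K$ independent of $k$,

$$|d_k|\le K\ \text{ where }p^{(2)}=0,\qquad d_k\ge(1+\eta)^kp^{(2)}-K\ \text{ everywhere}.$$

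Fix $q>1$ with $q+\sqrt{q^2-1}<1+\eta$. By Chebyshev's inequality along diameters, a polynomial of degree at most $k$ bounded by $K$ on a disk is bounded by $K(q+\sqrt{q^2-1})^k$ on the concentric disk $q$ times larger. Letting $k\to\infty$, we find that $p^{(2)}$ vanishes on the part of $A_\theta$ in the larger disk. The interior of the zero set of $p^{(2)}$ can therefore have no boundary point in $A_\theta$, which proves the claim.

The set of directions for which $p^{(2)}=0$ on $A_\theta$ is closed by continuity. It is open by the claim, because an LOR that misses the support of $\lambda^{(2)}$ still does so after a small displacement. It contains a direction parallel to $\Pi$, and hence equals $\Theta$.

Now take $c\in I'$. The centre $r_c$ lies in the convex hull of $\Omega$, so some LOR through $r_c$ contains a point $r^*$ with $\lambda^{(2)}(r^*)>0$. Rotate this LOR about $r^*$, within $\Theta$, until it is parallel to $\Pi$. At the end it misses $E_c$, so at some stage it is tangent to $E_c$. There $p^{(2)}>0$, a contradiction. ∎

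### 3.2. A local formula and generic activities

The commutators of the fields $X_i$ are

$$Y=[X_1,X_2]=\kappa_2\partial_1-\kappa_1\partial_2,\qquad [X_i,Y]=(X_i\kappa_2)\partial_1-(X_i\kappa_1)\partial_2+(Ym)\partial_i .$$

The fields $X_1,X_2,Y,[X_i,Y]$ are linearly independent exactly when

$$\Delta_i=\kappa_1X_i\kappa_2-\kappa_2X_i\kappa_1+\kappa_iYm$$

is non-zero. Put $\Delta=(\Delta_1,\Delta_2)$ and $J=X_1\partial_2m-X_2\partial_1m$. The first equation in (4) gives

$$X_i\log p=\partial_im,\qquad Y\log p=J,\qquad[X_i,Y]\log p=X_iJ-Y\partial_im.\tag{6}$$

Wherever $\Delta\neq0$, this linear system yields the full gradient of $\log p$, and hence of $\log a$, from the two-bin data.

**Proposition 6.** *Let $B$ be a closed ball containing the support of an activity $\lambda$. For all $g$ in a residual subset of $C^\infty(B)$, the activity $\lambda e^g$ has $\Delta\ne0$ on a dense set of active LORs. Such an activity has no balanced layer and is determined.*

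*Proof.* Fix an active LOR and coordinates in which it is $(0,0)$. The condition $\Delta\ne0$ at this LOR is open in $g$. To show that it is dense, we add to the activity small terms $\varepsilon\beta(x)\varphi(z)$ supported in $\Omega$.

First let $\beta=x_1$ near $0$, and let the moments of $\varphi$ of orders $0,1,2$ be $0,0,1$. This changes $\kappa=\nabla V_2/p$ by $(\varepsilon/p,0)$, so we may assume that $\kappa\ne0$.

Next let $\beta=x_1x_2$ near $0$, and let the moments of $\varphi$ of orders $0,\dots,3$ be $0,0,0,1$. By (3), the only derivative of $p$ or $p_1$ of order at most two that changes is $\partial_{u_1}\partial_{u_2}p_1$. It changes by $\varepsilon$, so $\Delta$ changes by $(\varepsilon/p)(\kappa_1,-\kappa_2)\ne0$.

Baire's theorem, applied to a countable dense set of active LORs, gives the first assertion. If there were a balanced layer, Lemmas 1 and 2 would provide a function $G(c)$ annihilated by the $X_i$, with non-zero gradient on an open set. It would also be annihilated by their commutators, forcing $\Delta=0$ on that set. ∎

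### 3.3. The discrete reduced likelihood

Let $\phi_1,\dots,\phi_M\ge0$ be linearly independent basis functions in $C_c^\infty(\mathbb R^3)$. We consider (1) on the non-negative coefficient vectors with all $p_i>0$.

**Proposition 7.** *Suppose that $\lambda^\dagger=\sum_j\lambda_j^\dagger\phi_j$ has positive coefficients and no balanced layer. There are $M-1$ active LORs with the following property. For any finite set of active LORs containing them, and for consistent data (2) generated by $\lambda^\dagger$, the local maxima of (1) are exactly the positive multiples of $\lambda^\dagger$.*

*For each $\sigma_0>0$, the same holds when the two bins record only the sign of $t$ and the timing error is Gaussian with known standard deviation $\sigma\ge\sigma_0$, except for finitely many $\sigma$.*

*Proof.* Put $w(l)=l$. An image $f=\sum_j v_j\phi_j$ has the same bin fractions as $\lambda^\dagger$ on $L$ when

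$$\int_L\lambda^\dagger\,dl\int_Lwf\,dl-\int_Lf\,dl\int_Lw\lambda^\dagger\,dl=0.\tag{7}$$

This equation is linear in $v$. If it holds on all active LORs, then $\lambda^\dagger+\varepsilon f$ is equivalent to $\lambda^\dagger$ for small $\varepsilon$, and Proposition 3 shows that $f$ is a multiple of $\lambda^\dagger$. The equations (7) thus have rank $M-1$, and we select $M-1$ independent ones. The result of [3] recalled after (1) proves the first assertion.

For the sign of $t$, replace $w$ by $w_\tau(l)=\tau^{-1}\int_0^{\tau l}e^{-s^2/2}ds$, where $\tau=1/\sigma$. This function is entire in $\tau$, and $w_0(l)=l$. A minor of order $M-1$ that is non-zero at $\tau=0$ therefore has finitely many zeros in $[0,1/\sigma_0]$. ∎

### 3.4. The two-dimensional case

In 2D there is a single field $X$, and the second equation in (5) has no counterpart. The criterion then fails. The construction below was suggested by the consistent projections carried by the eigenvalue curves of a matrix pencil [11].

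**Proposition 8.** *There is a smooth planar activity, positive exactly on the open unit disk, that is not determined by its centroids and has no balanced layer of ellipses.*

*Proof.* Let $U(s,\phi)$ be the activity in the half-plane $r\cdot(\cos\phi,\sin\phi)<s$. The centroid on the boundary line has coordinate $-\partial_\phi U/\partial_sU$ along $(-\sin\phi,\cos\phi)$. Two activities positive on the same disk are therefore equivalent if $U'$ is a function of $U$. Also, $U(h(\phi),\phi)$ is constant if $h$ is the support function of a balanced ellipse.

Start with a smooth radial $\lambda^0$ of total activity 1, positive exactly on the open unit disk, and define $s_q$ by $U^0(s_q)=\frac12+q$. For $0<q<\frac14$, let $\pm h_1,\pm h_2$, with $0<h_1<h_2$, be the roots in $s$ of

$$(s^2-s_q^2)(s^2-s_{q+1/4}^2)=\varepsilon(q)\cos4\phi .$$

If $\varepsilon\in C_c^\infty(0,\frac14)$ is small, the roots are simple and monotone in $q$. We may then define a smooth function $U$ by

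$$U(\pm h_1,\phi)=\tfrac12\pm q,\qquad U(\pm h_2,\phi)=\tfrac12\pm(q+\tfrac14).$$

The $k$th moment of $\partial_sU$ is the integral over $q$ of the sum of the $k$th powers of the four roots. By Newton's identities, it is a homogeneous polynomial of degree $k$ in $(\cos\phi,\sin\phi)$.

The Helgason–Ludwig theorem [12] states that a smooth even sinogram with this property, supported in $|s|\le s_*$, is the Radon transform of a smooth function supported in the disk of radius $s_*$. Thus $\partial_s(U-U^0)$ comes from a smooth function with compact support in the unit disk. By the inversion formula, this function tends to zero in $C^\infty$ when $\varepsilon$ is scaled to zero.

Choose disjoint open intervals $I_n$, with closures in $(0,\frac14)$ and with dense union. Take $\varepsilon_n\geq0$ positive exactly on $I_n$, and so small that the corresponding perturbations sum to a smooth function bounded in modulus by $\lambda^0/2$. Their sinograms are non-zero on disjoint ranges of $s$. The resulting activity $\lambda$ is therefore described by $\varepsilon=\sum_n\varepsilon_n$.

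For $q\in I_n$ the roots are non-constant and have period $\pi/2$ in $\phi$, so they are not support functions of ellipses. A balanced layer would occupy an interval of values of $U$, so there is none.

Finally, multiply $\partial_sU$ by $1+\psi(q)$, where $\psi\in C_c^\infty(I_1)$ is small and non-zero. The moment conditions still hold, and we obtain an activity $\lambda'$ for which $U'$ is a non-linear function of $U$. ∎

## 4. Conclusion

The reduced likelihood carries no information with one time bin. With two interpolated bins it already determines a smooth 3D activity up to scale, unless a balanced layer of ellipsoids is present. Requiring an attenuation image leaves only layers of spheres, and a suitable external source leaves none. The oblique LORs are essential, as the planar example shows, but an arbitrarily narrow band of them suffices.

These results concern uniqueness for noise-free data without background. We have performed no simulations and make no claim about noise propagation. Formula (6) involves third derivatives of the centroid and would need regularization. The continuous problem remains open for discontinuous activities. It also remains open for bins with a non-linear response, such as the sign of the time difference, which we could treat only in the finite-dimensional setting of Proposition 7.

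## 5. Appendix: proof of the uniqueness criterion

Let $\lambda'$ be equivalent to $\lambda$, and put $\rho=p'/p$. We use orthonormal coordinates and denote by $D$ the diameter of the support of $\lambda$. On $\mathcal O$,

$$0<V_2\le D^2p,\qquad|V_3|\le DV_2 .$$

By Lemma 1, $X\rho=0$, and $\nabla V_2$ is parallel to $\nabla\rho$ wherever $\nabla\rho\neq 0$.

A *loop* is a smooth Jordan curve of parallel active LORs on which $\rho$ is constant and $\nabla\rho\ne0$. By compactness and the implicit function theorem, a loop belongs to a smooth family of loops $\gamma(c,u)$, with $\rho=c$ on $\gamma(c,u)$, which fills a neighbourhood of it in $\mathcal O$. Since $V_2$ is constant on each loop, in this neighbourhood

$$V_2=v(\rho,u),\qquad p\kappa=v_c\nabla\rho,\tag{8}$$

where $v(c,u)$ is smooth and $v_c=\partial v/\partial c$.

**Lemma 9.** *If $\rho$ is not constant, a loop exists. On every loop the two functions*

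$$x\cdot\nabla_uv-3vm-V_3\qquad\text{and}\qquad x\cdot\nabla_uv_c-3v_cm\tag{9}$$

*are constant.*

*Proof.* The set $\mathcal O$ is connected and $\nabla_u\rho=m\nabla\rho$. So $\nabla\rho\ne0$ somewhere in some parallel projection. By Sard's theorem, $\rho$ attains a regular value in that projection. Let $\gamma$ be a component of the corresponding level set. On $\gamma$ the function $V_2$ is a positive constant, so $p\ge V_2/D^2$ is bounded away from zero. Hence $\gamma$ is compact, and it is a loop.

Because $X\rho=0$, the last equation in (4) becomes $\nabla_uv=\nabla V_3+3v\nabla m$. Let $F$ be the first function in (9), with $v$ evaluated at $(\rho,u)$. Then

$$\nabla F=(x\cdot\nabla_uv_c-3v_cm)\,\nabla\rho .$$

Thus $F$ is a function of $(\rho,u)$ alone. The second function in (9) is its derivative with respect to $\rho$, and is also a function of $(\rho,u)$. ∎

Given a piecewise smooth path in $\Theta$ starting at the direction of a loop, we *transport* the loop by rotating each of its LORs about its current centroid, so that their common direction follows the path. In coordinates this is the differential equation $\dot x=-m(x,u)\,\dot u$.

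**Lemma 10.** *The transport is defined along the whole path and produces loops with the same value of $\rho$. Moreover, $\kappa\ne0$ at every point of every loop.*

*Proof.* It suffices to treat a path within one coordinate system. As long as the flow exists, it is a diffeomorphism near the loop and preserves $\rho$. It therefore maps loops to loops.

The activity $Q>0$ in the cylinder bounded by the loop is the integral of $p$ over the interior of $\gamma$. By (3) and the divergence theorem,

$$\dot Q=\int_{\operatorname{int}\gamma}\dot u\cdot\nabla p_1\,dx-\oint_\gamma p\,m\,\dot u\cdot n\,ds=0,$$

where $n$ is the outer normal. If $\gamma$ has width $w$ in some direction, the cylinder lies in a slab of thickness at most $w$, so $Q\le\pi D^2w\max\lambda$. All widths of the transported loops are thus at least some fixed $w_0>0$.

The oscillation of $m$ on a loop is at most $D$. Comparing oscillations in (9) gives

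$$w_0|\nabla_uv|\le5Dv,\qquad w_0|\nabla_uv_c|\le3D|v_c| .\tag{10}$$

The first inequality keeps $v$, and hence $p$, bounded away from zero during the transport. The LORs stay in a compact subset of $\mathcal O$, and the flow exists to the end of the path.

Suppose that $\kappa=0$ at some point of a loop. By (8), $v_c=0$ on this loop. By the second inequality in (10) and Gronwall's lemma, $v_c$ and $\kappa$ vanish on all its transports. Each LOR then keeps the same centroid throughout the transport.

The centroids of the initial loop form a simple closed curve in space. Two distinct points $r,r'$ of this curve have the same height. Transport the loop to the transaxial direction of $r'-r$. The LORs through $r$ and $r'$ become the same LOR, which must have both $r$ and $r'$ as its centroid. This is impossible. ∎

**Lemma 11.** *Every loop is an ellipse.*

*Proof.* Fix $c$. By Lemma 10, $v_c\ne0$, and we may put $g(u)=\frac13\log|v_c(c,u)|$. The second function in (9) shows that on $\gamma(c,u)$

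$$m=\tilde m(x,u):=x\cdot\nabla_ug+\beta(u)$$

for a smooth function $\beta$. The fields $X_i$ are tangent to $\{\rho=c\}$, so we may apply them to this identity. On the loop we obtain

$$\kappa=(\nabla_u^2g)\,x+\nabla_u\beta-\tilde m\nabla_ug=\nabla P,\qquad P=\tfrac12x^t(\nabla_u^2g)\,x+x\cdot\nabla_u\beta-\tfrac12\tilde m^2 .$$

The polynomial $P$ has degree at most two in $x$. By (8) and Lemma 10, its gradient on the loop is non-zero and normal to the loop. So $P$ is a non-constant polynomial that is constant on the loop. A conic containing a Jordan curve is an ellipse. ∎

*Proof of Proposition 3(a).* If $\rho$ is constant, then $\lambda'-\rho\lambda$ has zero Radon transform in every transaxial slice, so $\lambda'=\rho\lambda$. We may therefore assume that $\rho$ is not constant. Lemmas 9 and 11 give a smooth family of ellipses $\gamma(c,u)$, with $c$ in an interval $I$ and $u$ in a disk $\mathcal U$.

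Fix $c$ and consider the support function $H(\xi,u)=\max_{x\in\gamma(c,u)}\xi\cdot x$. Under transport the points of the loop move by $-m\,du$. Hence

$$\nabla_uH=-m\,\xi,\tag{11}$$

with $m$ evaluated at the maximizing point. For fixed $\xi$, the function $H$ thus depends on $u$ only through $\xi\cdot u$. We can write $H(\xi,u)=h(\xi,-\xi\cdot u)$, where $h$ is smooth on the connected symmetric open cone

$$\mathcal W=\{(\xi,-\xi\cdot u):\xi\ne0,\ u\in\mathcal U\}\subset\mathbb R^3 .$$

For $\omega$ orthogonal to $(u,1)$, the number $h(\omega)$ is the maximum of $\omega\cdot r$ over the cylinder of the loop.

Let $h_1$ be the odd part of $h$, and let $h_2$ be the square of its even part. The loops are ellipses, so on each plane $(u,1)^\perp$ the function $h_1$ is linear and $h_2$ is a positive definite quadratic form. The union of those planes that contain a given $\omega\in\mathcal W$ has non-empty interior. The second differential of $h_1$ and the third differential of $h_2$ at $\omega$ vanish on this union, and hence vanish identically. By connectedness and homogeneity,

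$$h(\omega)=r_c\cdot\omega+\sqrt{\omega^tS_c\,\omega}\qquad\text{on }\mathcal W,$$

for a point $r_c$ and a symmetric matrix $S_c$. Both depend smoothly on $c$, because $h$ does.

The same argument applies near every transported loop. The pair $(r_c,S_c)$ is determined by the values of $h$ on any open set, so it does not change during the transport. By Lemma 10 we can reach every direction in $\Theta$. Each non-zero $\omega$ is orthogonal to a transaxial direction, so $S_c$ is positive definite.

Thus $h$ is the support function of an ellipsoid $E_c$, and the transported loops consist of exactly the LORs tangent to $E_c$. These LORs are active, and on them $\rho=c$ and $\nabla\rho\ne0$. By (11), $m=\partial h/\partial\omega_3$, which is the $z$ coordinate of the point of contact. Hence $E_c$ is balanced.

Finally, take any point of $E_c$ and a transaxial direction tangent to $E_c$ there. In this projection the outlines of the ellipsoids are the level curves $\rho=c$ of a smooth function. They move with non-zero normal speed as $c$ varies, and therefore so does $E_c$ at the chosen point. By connectedness, the speed has the same sign for all points and all $c\in I$. After reversing the parameter if necessary, the $E_c$ form a balanced layer. ∎

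## References

[1] M. Defrise, A. Rezaei and J. Nuyts, Time-of-flight PET data determine the attenuation sinogram up to a constant, *Phys. Med. Biol.* 57 (2012) 885–899.

[2] A. Rezaei et al., Simultaneous reconstruction of activity and attenuation in time-of-flight PET, *IEEE Trans. Med. Imaging* 31 (2012) 2224–2233.

[3] M. Defrise, A. Rezaei and J. Nuyts, Transmission-less attenuation correction in time-of-flight PET: analysis of a discrete iterative algorithm, *Phys. Med. Biol.* 59 (2014) 1073–1095.

[4] L. Hu and C. Chen, An efficient approach with theoretical guarantees to simultaneously reconstruct activity and attenuation sinogram for TOF-PET, arXiv:2510.13562.

[5] F. John, The ultrahyperbolic differential equation with four independent variables, *Duke Math. J.* 4 (1938) 300–322.

[6] M. Defrise, A. Rezaei and J. Nuyts, Time-of-flight PET time calibration using data consistency, *Phys. Med. Biol.* 63 (2018) 105006.

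[7] J. Boman, A hypersurface containing the support of a Radon transform must be an ellipsoid. I, *J. Geom. Anal.* 31 (2021) 2726–2741; II, *J. Inverse Ill-Posed Probl.* 29 (2021) 351–367.

[8] C. Hägg, An ellipse criterion for exact nonuniqueness in the planar interior Radon problem, arXiv:2608.29442.

[9] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.

[10] J. Ilmavirta and G. P. Paternain, Functions of constant geodesic X-ray transform, arXiv:1812.03515.

[11] R. Schwonnek and R. F. Werner, The Wigner distribution of $n$ arbitrary observables, *J. Math. Phys.* 61 (2020) 082103.

[12] S. Helgason, *The Radon Transform*, 2nd ed., Birkhäuser, 1999, chapter I.
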